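# A Second-Moment Analysis of Resource-Sharing Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players repeatedly select resources whose random rewards are split evenly among those who select them. The first player learns the mean rewards from bandit feedback. Wijewardena and Neely proved that projected gradient ascent on upper confidence bounds brings this player's worst-case time-average expected reward within $\mathcal O(\log(T)/\sqrt T)$ of the optimum in $T$ slots. We give a simpler proof of their finite-horizon bound, for the same algorithm and all admissible parameters. The proof uses no "good" events and no upper-tail concentration. A single variance computation controls both the gradients and the cost of overestimating rewards. Our bound is at most the original one term by term, and it holds under a weaker tail assumption.

## I. Introduction

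We study the game of Wijewardena and Neely [1], which has $m\ge2$ players and $n\ge 2$ resources. In every slot $t=1,2,\dots$, each player picks $r$ resources, where $1\le r\le n$. Resource $k$ then yields a reward $W_k(t)\ge0$, which is shared equally by the players who picked it. Player 1 picks the set $\mathcal A(t)$ and observes $W_k(t)$ for $k\in\mathcal A(t)$.

The vectors $\boldsymbol W(t)$ are i.i.d. with unknown mean $\boldsymbol E$, and $\boldsymbol W(t)$ is independent of the past and of the choices made in slot $t$. Its components may depend on one another. The analysis in [1] takes each $W_k(t)-E_k$ to be 1-sub-Gaussian. We need only two standard consequences of that hypothesis:

- **A1.** $\operatorname{Var}(W_k(t))\le1$.
- **A2.** $\mathbb E\{e^{-\lambda(W_k(t)-E_k)}\}\le e^{\lambda^2/2}$ for all $\lambda\ge0$.

### A. Time Average Expected Reward

Let $\mathcal H(t)$ be everything player 1 has seen or done before slot $t$, and let $p_k(t)=\mathbb P\{k\in\mathcal A(t)\mid\mathcal H(t)\}$. Let $X_k(t)$ count the other players on resource $k$. The vectors $\boldsymbol p(t)$ and $\boldsymbol X(t)$ belong, respectively, to
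$$
\Delta_{n,r}=\Big\{\boldsymbol p\in[0,1]^n:\sum_kp_k=r\Big\},\qquad
\mathcal J=\Big\{\boldsymbol x\in\{0,\dots,m-1\}^n:\sum_kx_k=(m-1)r\Big\}.
$$
Given $\mathcal H(t)$, player 1 randomizes independently of the others. The expected reward of player 1 in slot $t$ is therefore $\mathbb E\{f(\boldsymbol p(t),\boldsymbol X(t))\}$, where
$$
f(\boldsymbol p,\boldsymbol x)=\sum_{k=1}^n\frac{E_kp_k}{1+x_k}.
$$

### B. Worst-Case Time Average Expected Reward

To measure performance against arbitrary opponents, define
$$
f^{\text{worst}}(\boldsymbol p)=\min_{\boldsymbol x\in\mathcal J}f(\boldsymbol p,\boldsymbol x),\qquad
R^{\text{worst}}(T)=\frac1T\sum_{t=1}^T\mathbb E\{f^{\text{worst}}(\boldsymbol p(t))\}.
$$
Fix a maximizer $\boldsymbol p^*$ of $f^{\text{worst}}$ on $\Delta_{n,r}$, and put $f^{\text{worst},*}=f^{\text{worst}}(\boldsymbol p^*)$. The main theorem of [1], Theorem 1 there, bounds the gap $f^{\text{worst},*}-R^{\text{worst}}(T)$ for Algorithm 1 below.

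### C. Related Work

The algorithm of [1] combines upper confidence bounds [2] with online gradient ascent [3]. Agrawal and Devanur [4] paired confidence bounds with online convex optimization for bandits with concave rewards. O'Donoghue, Lattimore and Osband [5] analyzed confidence bounds in unknown matrix games.

The only earlier proof of the theorem that we know is the one in [1]. For each slot, it defines a good event on which all $n$ estimates lie in two-sided confidence intervals. It bounds the gradient and the change in $\|\boldsymbol p(t)-\boldsymbol p^*\|^2$ conditionally on that event. The event varies with $t$, so the conditioning has to be removed from each term before the distances telescope. This step takes up much of the proof and costs an additional $n^2\delta_t/\beta_t$ per slot, where $\delta_t$ and $\beta_t$ are the confidence and step size parameters.

We instead bound the expected underestimation and the expected overestimation separately. This idea appears in the analyses of Thompson sampling by Russo and Van Roy [6] and by Bubeck and Liu [7]. The work of [7] also reindexes the overestimation by sample count, and then applies Hoeffding's inequality.

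Several standard steps are common to our proof and that of [1]. These are the comparison of best responses (see also [5]), the telescoping estimate of [3], a lower-tail union bound (see [8]), and the summation of confidence widths over the chosen resources. We prove each of them below.

### D. Contributions

The simplification comes from one random variable $Q$, the sum of the squared errors of all sample means. Its expectation is at most $n$ times a harmonic sum. On every sample path, $Q$ controls both the size of the gradients and the total overestimation of the chosen resources. The distances can thus be telescoped before any expectation is taken.

This removes the upper-tail inequality, the union bound over resources, the good events, and all conditioning on them. The term $n^2\delta_t/\beta_t$ disappears as well.

### E. Notation

We write $[a:b]=\{a,\dots,b\}$ and $[y]_+=\max\{y,0\}$. Vectors are boldface, norms are Euclidean, and logarithms are natural.

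## II. Bandit Algorithm

Fix nonincreasing sequences $\beta_t>0$ and $\delta_t\in(0,1)$, indexed by $t>n$. Suppose that player 1 picks every resource at least once in the first $n$ slots. For $t>n$, let $n_k(t)\ge1$ be the number of times player 1 picked resource $k$ before slot $t$, and let $\bar E_k(t)$ be the average of the rewards observed on those occasions. Define
$$
b_t(s)=\sqrt{\frac2s\log\frac{s(s+1)}{\delta_t}},\qquad
\tilde E_k(t)=\bar E_k(t)+b_t(n_k(t)),\qquad
f_t(\boldsymbol p,\boldsymbol x)=\sum_{k=1}^n\frac{\tilde E_k(t)p_k}{1+x_k}.
$$
The overestimation and the underestimation of resource $k$ are
$$
u_k(t)=[\tilde E_k(t)-E_k]_+,\qquad v_k(t)=[E_k-\tilde E_k(t)]_+.
$$
For the analysis, fix $T\ge n+2$ and put
$$
C=\max_kE_k,\qquad L=\log\frac{T(T+1)}{\delta_T},\qquad D_T=C+2\sqrt{2L}.
$$

Given $k$, let $\tau_1<\tau_2<\cdots$ list the slots $t\le T$ with $k\in\mathcal A(t)$, followed by all slots after $T$. The event $\{\tau_j=t\}$, and on this event the first $j-1$ samples, are determined before $\boldsymbol W(t)$ is drawn. Hence $W_k(\tau_1),W_k(\tau_2),\dots$ are i.i.d. copies of $W_k(1)$. This is Doob's optional skipping argument [9].

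Let $\varepsilon_k(s)=\frac1s\sum_{j=1}^sW_k(\tau_j)-E_k$. For $t\in[n+1:T]$ and $s=n_k(t)$, we have
$$
\tilde E_k(t)-E_k=\varepsilon_k(s)+b_t(s),\qquad 0\le b_t(s)\le\sqrt{2L/s}. \tag{1}
$$
Assumption **A1** gives $\mathbb E\{\varepsilon_k(s)^2\}\le1/s$ for every fixed $s$. Therefore
$$
Q=\sum_{k=1}^n\sum_{s=1}^T\varepsilon_k(s)^2
\qquad\text{satisfies}\qquad
\mathbb E\{Q\}\le n(1+\log T)\le nL, \tag{2}
$$
where the last step uses $T+1>e$.

The following lemma holds however player 1 chooses $\boldsymbol p(t)$ after slot $n$.

**Lemma 1.** For all $t\in[n+1:T]$ and $k\in[1:n]$,

(a) $\mathbb E\{v_k(t)\}\le C\delta_t$;

(b) $\mathbb E\{\|\tilde{\boldsymbol E}(t)\|^2\}\le nD_T^2$.

Moreover,

(c) $\sum_{t=n+1}^T\mathbb E\{\boldsymbol u(t)^\top\boldsymbol p(t)\}\le4\sqrt{nrTL}$.

*Proof.* (a) Rewards are nonnegative, so $\tilde E_k(t)\ge0$ and $v_k(t)\le C$. For $b>0$, Markov's inequality and **A2** with $\lambda=b$ give $\mathbb P\{\varepsilon_k(s)<-b\}\le e^{-sb^2/2}$. By (1),
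$$
\mathbb P\{v_k(t)>0\}\le\sum_{s\ge1}\mathbb P\{\varepsilon_k(s)<-b_t(s)\}\le\sum_{s\ge1}\frac{\delta_t}{s(s+1)}=\delta_t.
$$

(b) Since $\sum_k\varepsilon_k(n_k(t))^2\le Q$, equation (1) gives $\|\tilde{\boldsymbol E}(t)\|\le\sqrt n\,(C+\sqrt{2L})+\sqrt Q$. By Minkowski's inequality and (2),
$$
\sqrt{\mathbb E\{\|\tilde{\boldsymbol E}(t)\|^2\}}\le\sqrt n\,\big(C+\sqrt{2L}+\sqrt L\big)\le\sqrt n\,D_T.
$$

(c) The vector $\boldsymbol u(t)$ is determined by $\mathcal H(t)$. By the definition of $\boldsymbol p(t)$, the sum in (c) equals $\mathbb E\{U\}$, where
$$
U=\sum_{t=n+1}^T\sum_{k\in\mathcal A(t)}u_k(t).
$$
The $M=r(T-n)$ pairs $(k,n_k(t))$ in this sum are distinct, because picking a resource increases its counter. List them as $(k_j,s_j)$ with $1\le s_1\le\dots\le s_M\le T$. Each value of $s$ occurs at most $n$ times, so $s_j\ge j/n$. Using (1), the Cauchy–Schwarz inequality, and $\sum_{j\le M}j^{-1/2}\le2\sqrt M$, we get
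$$
U\le\sum_{j=1}^M\Big(|\varepsilon_{k_j}(s_j)|+\sqrt{2nL/j}\Big)\le\sqrt{MQ}+2\sqrt{2nLM}.
$$
By (2), $\mathbb E\{\sqrt Q\}\le\sqrt{nL}$. The claim follows from $M\le rT$ and $1+2\sqrt2<4$. ∎

We can now state the algorithm of [1], which does not use $T$.

**Algorithm 1** (Wijewardena and Neely [1]). In each slot $t\in[1:n]$, pick a fixed set of $r$ resources that contains resource $t$. Choose any $\boldsymbol p(n+1)\in\Delta_{n,r}$. In each slot $t>n$:

1. Draw a set $\mathcal A(t)$ of size $r$ with inclusion probabilities $\boldsymbol p(t)$, using fresh randomness, and observe its rewards. Madow's sampling is used for this in [1].
2. Find $\boldsymbol x(t)\in\arg\min_{\boldsymbol x\in\mathcal J}f_t(\boldsymbol p(t),\boldsymbol x)$. Let $\boldsymbol g(t)$ be the gradient of $f_t(\cdot,\boldsymbol x(t))$, so that $g_k(t)=\tilde E_k(t)/(1+x_k(t))$.
3. Let $\boldsymbol p(t+1)$ be the Euclidean projection of $\boldsymbol p(t)+\beta_t\boldsymbol g(t)$ onto $\Delta_{n,r}$.

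### A. Analysis of the Algorithm

**Theorem 1.** Assume **A1** and **A2**, and run Algorithm 1 with nonincreasing sequences $\beta_t>0$ and $\delta_t\in(0,1)$.

(a) For every $T\ge n+2$,
$$
f^{\text{worst},*}-R^{\text{worst}}(T)\le
\frac{n}{2\beta_TT}+\frac{nrC}{T}+\frac{nD_T^2}{2T}\sum_{t=n+1}^T\beta_t
+4\sqrt{\frac{nrL}{T}}+\frac{rC}{T}\sum_{t=n+1}^T\delta_t. \tag{3}
$$

(b) If $\delta_t=\Theta(1/t)$ and $\beta_t=\Theta(1/\sqrt t)$, then
$$
f^{\text{worst},*}-R^{\text{worst}}(T)=\mathcal O\big(\log(T)/\sqrt T\big).
$$

**Note:** The bound in [1, Theorem 1(a)] has the same first three terms as (3). Its last two terms are
$$
4\sqrt{\frac{2nrL}{T}}\qquad\text{and}\qquad\frac1T\sum_{t=n+1}^T\Big(2rC+\frac n{\beta_t}\Big)n\delta_t,
$$
and each exceeds its counterpart in (3). Thus Theorem 1 implies both parts of that theorem, with the stated constants.

*Proof.* (a) Fix $t\in[n+1:T]$. Since $0<1/(1+x_k)\le1$, all $\boldsymbol p\in\Delta_{n,r}$ and $\boldsymbol x\in\mathcal J$ satisfy
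$$
-\boldsymbol v(t)^\top\boldsymbol p\le f_t(\boldsymbol p,\boldsymbol x)-f(\boldsymbol p,\boldsymbol x)\le\boldsymbol u(t)^\top\boldsymbol p.
$$
Applying the left inequality at $\boldsymbol p^*$ and the right one at $\boldsymbol p(t)$ gives
$$
\begin{aligned}
f^{\text{worst},*}&\le f(\boldsymbol p^*,\boldsymbol x(t))\le\boldsymbol g(t)^\top\boldsymbol p^*+\boldsymbol v(t)^\top\boldsymbol p^*,\\
\boldsymbol g(t)^\top\boldsymbol p(t)&=\min_{\boldsymbol x\in\mathcal J}f_t(\boldsymbol p(t),\boldsymbol x)\le f^{\text{worst}}(\boldsymbol p(t))+\boldsymbol u(t)^\top\boldsymbol p(t).
\end{aligned}
$$
Adding these two lines yields
$$
f^{\text{worst},*}-f^{\text{worst}}(\boldsymbol p(t))\le
\boldsymbol g(t)^\top(\boldsymbol p^*-\boldsymbol p(t))+\boldsymbol u(t)^\top\boldsymbol p(t)+\boldsymbol v(t)^\top\boldsymbol p^*. \tag{4}
$$

Put $a_t=n-\|\boldsymbol p(t)-\boldsymbol p^*\|^2\in[0,n]$, and set $\beta_n=\beta_{n+1}$. Projection onto $\Delta_{n,r}$ does not increase the distance to $\boldsymbol p^*$, so $\|\boldsymbol p(t+1)-\boldsymbol p^*\|^2\le\|\boldsymbol p(t)+\beta_t\boldsymbol g(t)-\boldsymbol p^*\|^2$. Expanding the square and using $\beta_t\le\beta_{t-1}$, we obtain
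$$
2\boldsymbol g(t)^\top(\boldsymbol p^*-\boldsymbol p(t))-\beta_t\|\boldsymbol g(t)\|^2
\le\frac{a_{t+1}-a_t}{\beta_t}\le\frac{a_{t+1}}{\beta_t}-\frac{a_t}{\beta_{t-1}}.
$$
The right side telescopes to at most $n/\beta_T$. Since $\|\boldsymbol g(t)\|\le\|\tilde{\boldsymbol E}(t)\|$,
$$
\sum_{t=n+1}^T\boldsymbol g(t)^\top(\boldsymbol p^*-\boldsymbol p(t))\le\frac n{2\beta_T}+\frac12\sum_{t=n+1}^T\beta_t\|\tilde{\boldsymbol E}(t)\|^2. \tag{5}
$$

Both (4) and (5) hold on every sample path. Sum (4), substitute (5), and take expectations. Lemma 1 and $\sum_kp_k^*=r$ give
$$
\sum_{t=n+1}^T\mathbb E\{f^{\text{worst},*}-f^{\text{worst}}(\boldsymbol p(t))\}
\le\frac n{2\beta_T}+\frac{nD_T^2}2\sum_{t=n+1}^T\beta_t+4\sqrt{nrTL}+rC\sum_{t=n+1}^T\delta_t.
$$
The first $n$ slots add at most $nrC$, because $0\le f\le rC$ on $\Delta_{n,r}\times\mathcal J$. Dividing by $T$ proves (3).

(b) For these parameters, $L$, $D_T^2$ and $\sum_{t=n+1}^T\delta_t$ are $\mathcal O(\log T)$, while $1/\beta_T$ and $\sum_{t=n+1}^T\beta_t$ are $\mathcal O(\sqrt T)$. Hence every term of (3) is $\mathcal O(\log(T)/\sqrt T)$. ∎

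**Note:** The theorem also covers rewards that are not sub-Gaussian. Any nonnegative reward with $\mathbb E\{W_k(t)^2\}\le1$ satisfies **A1**. It satisfies **A2** by an observation used by Maurer [10]: since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$
\mathbb E\{e^{-\lambda W_k(t)}\}\le1-\lambda E_k+\lambda^2/2\le e^{-\lambda E_k+\lambda^2/2}\qquad(\lambda\ge0).
$$
Such rewards can have polynomial upper tails, for which the two-sided concentration bound used in [1] fails.

## III. Conclusions

The guarantee of Wijewardena and Neely follows from two sample-path inequalities, a lower-tail Chernoff bound, and the variance of a sample mean. Exponential concentration is used only to make underestimation rare. Overestimation and the size of the gradients are both controlled by the second-moment bound (2).

## References

[1] M. Wijewardena and M. J. Neely, "Multi-player resource-sharing games with fair reward allocation," arXiv:2402.05300, 2024. Theorem numbers refer to the version with time-varying parameters $\beta_t$ and $\delta_t$.

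[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[4] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. ACM EC*, 2014. arXiv:1402.5758.

[5] B. O'Donoghue, T. Lattimore, and I. Osband, "Matrix games with bandit feedback," in *Proc. UAI*, 2021. arXiv:2006.05145.

[6] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Mathematics of Operations Research*, vol. 39, no. 4, 2014.

[7] S. Bubeck and C.-Y. Liu, "Prior-free and prior-dependent regret bounds for Thompson Sampling," in *Proc. NIPS*, 2013. arXiv:1304.5758.

[8] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[9] J. L. Doob, *Stochastic Processes*. Wiley, 1953.

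[10] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 4, no. 1, 2003.
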